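\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\def\E{\mathbb E}\def\P{\mathbb P}\def\C{\mathbb C}\def\V{\mathbb V}
\def\F{\mathcal F}\def\X{\mathcal X}\def\cE{\mathcal E}\def\cB{\mathcal B}
\def\cD{\mathcal D}\def\cH{\mathcal H}\def\CN{\mathcal{CN}}
\def\her{^{\mathsf H}}\def\var{\operatorname{var}}\def\dist{\operatorname{dist}}
\def\bH{\mathbf H}\def\bU{\mathbf U}\def\bD{\mathbf D}\def\bV{\mathbf V}
\def\bI{\mathbf I}\def\bL{\bm\Lambda}\def\bPi{\bm\Pi}\def\bxi{\bm\xi}
\def\bx{\mathbf x}\def\by{\mathbf y}\def\bs{\mathbf s}\def\bp{\mathbf p}
\def\br{\mathbf r}\def\bg{\mathbf g}\def\bz{\mathbf z}\def\be{\mathbf e}
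\def\bu{\mathbf u}\def\bw{\mathbf w}\def\bc{\mathbf c}\def\bo{\mathbf o}

\title{The Exact Gain from Repeated Linear-Quantized Precoding\\ in Massive MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A massive MIMO base station with low-resolution digital-to-analog converters (DACs) can transmit cheaply by applying a linear precoder and quantizing the result. The standard model of this scheme counts the quantization distortion as noise. Yet the base station can compute the distortion and precode against it, at the price of new distortion when the corrected signal is quantized. We ask for the best signal-to-interference-plus-noise ratio (SINR) after $T$ such passes. For every finite DAC alphabet not containing zero, every noise level and every antenna-to-user ratio $\gamma>1$, we determine the large-system optimum exactly. It is the SINR of regularized zero-forcing, with the Bussgang decomposition of the quantizer replaced by an optimal $T$-step decomposition. The optimum is approached with $2T-1$ matrix-vector products. With $K$ users, $o(K)$ products and unlimited computation give nothing more. Without noise, the optimum is asymptotic to $C_T\,\gamma\,(\gamma\ln\gamma)^{1-2^{1-T}}$ as $\gamma\to\infty$, with explicit $C_T$. We also prove an upper bound of this order in finite dimensions, uniformly in $T$, for precoders with up to $cK$ products.
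\end{abstract}

\section{Introduction}

Coarse DACs make large antenna arrays affordable, but they confine each transmitted sample to a finite alphabet. The simplest way to meet this constraint is linear-quantized precoding, in which the output of a linear precoder is rounded entry by entry. Iterative precoders perform better, and they pay for it with repeated multiplications by the channel matrix for every symbol vector \cite{J17,C17}.

Both kinds of precoder have been analyzed under Rayleigh fading. Wu et al.~\cite{WMLS} reduced linear-quantized precoding to a scalar Gaussian model. They showed that regularized zero-forcing (RZF) is the best linear stage among functions of the singular values. Zhang and Xu \cite{ZX} bounded the errors of this model in finite dimensions and studied the stability of the SINR maximization problem. For nonlinear one-bit precoding, Ma et al.~\cite{MKAA} and Wu et al.~\cite{WMLC} computed the performance obtained by solving a convex relaxation to optimality and then quantizing. Each of these results concerns a prescribed family of precoders. None of them says what a given number of iterations can achieve.

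Our question starts from the term $T_g\bg_2$ in the model $\hat\by=\eta T_s\bs+\eta T_g\bg_2+\mathbf n$ of \cite{WMLS,ZX}. This term is noise to the users, but the base station knows it. It can therefore be sent through a linear precoder again and subtracted. \emph{What is the optimal value of the SINR maximization problem when the linear stage may be used $T$ times?} We have not found this question in the literature. Our answers are as follows.

\begin{itemize}
\item \textbf{The optimal value for every number of passes.} Theorem~\ref{thm:main} gives the limit of the optimal SINR as a scalar variational formula. The converse covers all algorithms that alternate $T$ times between the channel and its adjoint. They may use the Gram matrix of the channel freely, and they need not be continuous, entrywise or efficient.

\item \textbf{A bound in finite dimensions.} Theorem~\ref{thm:finite} shows that $T$ passes with up to $cK$ products in total cannot give an SINR above $C\gamma(\gamma\ln\gamma)^{1-2^{1-T}}$. The constants depend only on the alphabet.

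\item \textbf{The gain from each pass.} Theorem~\ref{thm:large} shows that this order is attained, and finds the sharp constant for every $T$. For one-bit DACs without noise, one pass gives $2\gamma/(\pi-2)$ and two passes give $\gamma\sqrt{\gamma\ln\gamma/(\pi(\pi-2))}$, asymptotically in $\gamma$.
\end{itemize}

Several ingredients come from earlier work. We expose the channel by Lu's Householder Dice \cite{Lu}, as in \cite{WMLS}. Our precoder uses the trace-free filters of orthogonal and vector approximate message passing \cite{MP,RSF}. Optimality at a fixed iteration count was proved for first-order \emph{estimation} methods in \cite{CMW}, and matrix-vector lower bounds for eigenvector computation appear in \cite{SAR}. Describing algorithms by scalar martingales follows \cite{AMS}. For the binary perceptron, the control problem of Huang, Sellke and Sun is developed in \cite{Reg}, and a query threshold is identified in \cite{Query}. To our knowledge, these perceptron results do not give the optimum at a fixed number of rounds.

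Corrections on shrinking sets of coordinates go back to Kim and Roche \cite{KR}; see also \cite{ALS}. Exponents of the form $1-2^{-T}$ occur in performance guarantees for binary iterative hard thresholding \cite{FJPY,MM}. The level $\gamma^2\ln\gamma$ at which our hierarchy saturates corresponds to the scale of the barrier for stable algorithms in \cite{GKPX}. What is new here is the exact dependence on $T$, with a converse for all algorithms in the class.

Section~2 sets up the models. Section~3 determines the optimal value, Section~4 treats finite dimensions, and Section~5 treats large $\gamma$. Section~6 concludes. Three technical lemmas are proved in the appendix.

\textbf{Notation:} We write $z^\dagger$ for the complex conjugate, $(\cdot)\her$ for the conjugate transpose, and $\|\cdot\|$ for the Euclidean or spectral norm. A standard Gaussian vector has law $\CN(0,\bI)$. For random vectors in $\C^N$, $\bu\simeq\bw$ means that $\|\bu-\bw\|/\sqrt N\to0$ in probability. Positive constants $c,C$ depend only on the alphabet and may change from line to line. We use two standard facts, each of which fails with probability at most $Ce^{-u}$ (see \cite[Theorems 4.4.5 and 4.6.1]{Ver}, whose proofs apply over $\C$).
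\begin{itemize}
\item[(G1)] For $n\ge m$, the singular values of an $n\times m$ standard Gaussian matrix lie within $C\sqrt{m+u}$ of $\sqrt n$.
\item[(G2)] An $m\times m$ matrix with independent entries, each $\CN(0,1)$ or zero, has norm at most $C\sqrt{m+u}$.
\end{itemize}

\section{System models and performance metric}

\subsection{The original model}

A base station with $N$ antennas serves $K$ users. It maps the data vector $\bs$ to a vector $\bx\in\X^N$, and the users receive
\[
\by=\eta\bH\bx+\mathbf n,\qquad \eta^2=NP_T/\E\|\bx\|^2 .
\]
As in \cite{WMLS,ZX}, the performance of user $k$ is measured by
\[
\mathrm{SINR}_k=\frac{|\rho_k|^2}{\E|y_k|^2-|\rho_k|^2},\qquad \rho_k=\E[s_k^\dagger y_k].
\]

\begin{assumption}\label{as:1}
The entries of $\bH\in\C^{K\times N}$ are i.i.d.\ $\CN(0,1/N)$, and those of $\mathbf n$ are i.i.d.\ $\CN(0,\sigma^2)$ with $\sigma\ge0$. The entries of $\bs$ are i.i.d.\ and uniform on a finite subset of $\C\setminus\{0\}$, with $\E|s_k|^2=1$. The three objects are independent.
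\end{assumption}

\begin{assumption}\label{as:2}
The alphabet $\X\subset\C\setminus\{0\}$ has $L$ points, where $2\le L<\infty$, and minimum distance $\Delta$.
\end{assumption}

\begin{assumption}\label{as:3}
$N/K\to\gamma\in(1,\infty)$ as $K\to\infty$.
\end{assumption}

Assumption~\ref{as:2} covers both the uniform and the constant-envelope alphabets of \cite{WMLS}. Put $\nu=\sigma^2/P_T$. Write $\bH=\bU\bD\bV\her$ with independent factors and Haar unitary $\bU,\bV$, and let $\bL=\bD^{\mathsf T}\bD$. Let $d^2$ follow the Marchenko--Pastur law with mean $1$ and ratio $1/\gamma$. Let $\lambda$ equal $d^2$ with probability $1/\gamma$ and $0$ otherwise. The empirical law of the diagonal of $\bL$ converges to the law of $\lambda$, and $\|\bH\|$ converges and has bounded moments \cite{BS}.

The function $\tau(\mu)=\E[d^2/(d^2+\mu)]=\gamma\E[\lambda/(\lambda+\mu)]$ maps $(0,\infty)$ bijectively onto $(0,1)$. The Marchenko--Pastur equation reads
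\begin{equation}\label{eq:MP}
\gamma\mu=(1-\tau)(\gamma/\tau-1).
\end{equation}
For $\phi>0$ and $\tau=\tau(\phi/\gamma)$, it gives
\begin{equation}\label{eq:Psi}
\Psi_\gamma(\phi):=\frac{\tau}{1-\tau}=\frac{\gamma-\tau}{\phi}
=\frac{\gamma-1-\phi+\sqrt{(\gamma-1-\phi)^2+4\gamma\phi}}{2\phi}.
\end{equation}

A linear-quantized precoder sends $\bx=q(\bV f(\bD)^{\mathsf T}\bU\her\bs)$. By \cite{WMLS}, its best limiting SINR at quantizer input scale $\alpha$ is attained by RZF. The value is $\Psi_\gamma(\phi)$, where, with $Z\sim\CN(0,1)$ and $X=q(\alpha Z)$,
\begin{equation}\label{eq:phi1}
\phi=\frac{a^2+\nu\E|X|^2}{b^2},\qquad b=|\E[XZ^\dagger]|,\quad a^2=\E|X|^2-b^2 .
\end{equation}

\subsection{Precoders with several passes}

\begin{definition}
A \emph{$T$-pass precoder} knows $\bs$ and $\bH\bH\her$ and has private randomness. It computes matrix-vector products one after another, in $2T-1$ nonempty batches of fixed sizes. Odd batches multiply by $\bH\her$ and even batches by $\bH$. Each vector to be multiplied, and the output $\bx\in\X^N$, is an arbitrary measurable function of everything known at that moment. We set
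\[
\V_{N,K}(T,Q)=\sup\ \min_{k}\mathrm{SINR}_k ,
\]
where the supremum is over $T$-pass precoders with at most $Q$ products.
\end{definition}

Linear-quantized precoders have $T=Q=1$. Applying any function $h$ of $\bH\her\bH$ to a vector costs one further pass, because
\[
h(\bH\her\bH)=h(0)\bI+\bH\her\tilde h(\bH\bH\her)\bH,\qquad \tilde h(\lambda)=(h(\lambda)-h(0))/\lambda .
\]
The class thus contains truncated projected gradient, splitting and message passing methods.

\subsection{A statistically equivalent model}

For the converse bounds, we reveal $\bU$ and $\bD$ to the precoder and let it multiply by $\bV$ and $\bV\her$ in place of $\bH\her$ and $\bH$. This can only help it. We append the product $\bV\her\bx$ as a last batch. Number the products $1,\dots,m$, where $m\le Q+1$. Let $I_1,J_1,\dots,I_T,J_T$ be the index sets of the successive batches, so that $I_t$ uses $\bV$ and $J_t$ uses $\bV\her$.

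\begin{lemma}\label{lem:dice}
Let $m<N$. There is a filtration $(\cH_j)$ such that $\bs,\bU,\bD$ and the private randomness are $\cH_0$-measurable, together with $\cH_j$-measurable vectors $\bp_j$, $\br_j=\bV\her\bp_j$ and $\bg_j$ with the following properties.
\begin{itemize}
\item[(i)] The $\bp_j$ are orthonormal, and $\bx=\sqrt N\sum_j\theta_j\bp_j$ for a random $\theta\in\C^m$.
\item[(ii)] For $j\in\bigcup I_t$, the conditional law of $\bp_j$ given $\cH_{j-1}$ is uniform on the unit sphere of $\{\bp_1,\dots,\bp_{j-1}\}^\perp$.
\item[(iii)] Each $\bg_j$ is standard Gaussian and independent of $\cH_{j-1}$.
\item[(iv)] With probability at least $1-Ce^{-u}$, both matrices $[\sqrt N\bp_j-\bg_j]_{j\in\bigcup I_t}$ and $[\sqrt N\br_j-\bg_j]_{j\in\bigcup J_t}$ have norm at most $C\sqrt{m+u}$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that product $j$ uses $\bV$. Orthonormalize its input against $\br_1,\dots,\br_{j-1}$ to get $\br_j$, taking any new unit direction if the input lies in their span. Reveal $\bp_j=\bV\br_j$, which determines the product. For products with $\bV\her$, exchange the roles of $\bp$ and $\br$. By invariance and induction, given the past, $\bV$ is a Haar-distributed isometry from $\{\br_i:i<j\}^\perp$ onto $\{\bp_i:i<j\}^\perp$; this is the principle behind \cite{Lu}. Hence the revealed vector is uniform on the corresponding sphere, and (i) and (ii) hold.

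Let $\mathbf R$ be an independent upper triangular $m\times m$ matrix with independent entries. Take $R_{ij}\sim\CN(0,1)$ for $i<j$, and let $R_{jj}$ be distributed as the norm of a standard Gaussian vector in $\C^{N-j+1}$. Reveal column $j$ at time $j$. Put $\bg_j=\sum_{i\le j}R_{ij}\bp_i$ for $j\in\bigcup I_t$, and $\bg_j=\sum_{i\le j}R_{ij}\br_i$ otherwise. This gives (iii). Both norms in (iv) are at most $\|\mathbf R-\sqrt N\bI\|$. The off-diagonal part is bounded by (G2), and the diagonal part by (G1) and a union bound.
\end{proof}

\subsection{An asymptotic version of the model}

Formula \eqref{eq:phi1} rests on the Bussgang decomposition $X=bZ+aE$, where $E$ is a unit variable orthogonal to $Z$. We extend it to several steps.

\begin{definition}\label{def:dec}
A \emph{$T$-step decomposition} consists of a filtration $\F_0\subset\dots\subset\F_T$ with $\F_0$ trivial, $\F_t$-measurable variables $Z_t,E_t$, and numbers $a_t,b_t\ge0$, such that
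\begin{itemize}
\item $Z_t\sim\CN(0,1)$ is independent of $\F_{t-1}$;
\item $Z_1,E_1,\dots,Z_T,E_T$ are orthonormal in $L^2$;
\item $X=\sum_{t=1}^T(b_tZ_t+a_tE_t)$ belongs to $\X$ almost surely.
\end{itemize}
With $b_{T+1}=0$, its \emph{residual distortion} is
\[
\cE=\sum_{t=1}^T\ell(a_t,b_{t+1}),\qquad \ell(a,b)=\Big(\sqrt{a^2+b^2}-\sqrt\gamma\,b\Big)_+^2 .
\]
Taking the infimum over all $T$-step decompositions with $b_1>0$, we set
\[
\phi_T=\inf\frac{\cE+\nu\E|X|^2}{b_1^2}.
\]
\end{definition}

The term $b_1Z_1$ carries the data. The term $a_tE_t$ is the distortion created in pass $t$, and $b_{t+1}Z_{t+1}$ is the correction sent against it in the next pass. For $T=1$ the ratio is \eqref{eq:phi1}. Appending a step with zero coefficients shows that $\phi_{T+1}\le\phi_T$. Throughout, we write
\begin{equation}\label{eq:tails}
A_t=\sum_{j\ge t}a_j^2,\qquad B_t=\sum_{j\ge t}b_j^2,\qquad v_t=A_t+B_t .
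\end{equation}

\section{Quantifying the effect of further passes on SINR}

We need two lemmas. The first says that, on a finite alphabet, every correction creates distortion of its own. It is proved in Appendix~\ref{app:entropy}.

\begin{lemma}\label{lem:entropy}
Every $T$-step decomposition satisfies, for $1\le t\le T$,
\[
v_t\le LA_t,\qquad B_t\le\Delta^{-2}v_t^2\ln(C/v_t),\qquad \sqrt{A_t}\le\sqrt{\cE}+\sqrt{\gamma B_{t+1}} .
\]
Consequently the infimum $\cE_{\min}$ of $\cE$ over all $T$-step decompositions is positive, and $\phi_T>0$.
\end{lemma}

The second lemma identifies $\ell(a,b)$ as the distortion that still reaches the users after the best correction of size $b$.

\begin{lemma}\label{lem:filter}
For $a,b\ge0$,
\[
\min\big\{\gamma\E[\lambda|h(\lambda)|^2]:\ \E h(\lambda)=a,\ \var h(\lambda)\le b^2\big\}=\ell(a,b).
\]
There is a real minimizer that is constant, a multiple of $1/(\lambda+\mu)$ with $\mu>0$, or a multiple of $1_{\{\lambda=0\}}$. In the first two cases its variance is $b^2$.
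\end{lemma}

\begin{proof}
If $b=0$, then $h=a$, and the claim follows from $\gamma\E\lambda=1$. If $(\gamma-1)b^2\ge a^2$, then $\ell(a,b)=0$. This value is attained by $h=\frac{a\gamma}{\gamma-1}1_{\{\lambda=0\}}$, whose variance is $a^2/(\gamma-1)$.

Otherwise choose $\mu$ with $\tau=\tau(\mu)=b\sqrt{\gamma/(a^2+b^2)}\in(0,1)$. By \eqref{eq:MP}, $\E[1/(\lambda+\mu)]=\tau/(1-\tau)$. The Cauchy--Schwarz inequality gives $\E[(\lambda+\mu)|h|^2]\ge a^2(1-\tau)/\tau$. Hence
\[
\gamma\E[\lambda|h|^2]\ge\gamma a^2\frac{1-\tau}{\tau}-\gamma\mu(a^2+b^2)
=(1-\tau)\Big(a^2+b^2-\frac{\gamma b^2}{\tau}\Big)=\ell(a,b).
\]
Differentiating \eqref{eq:MP} gives $-\tau'(\mu)=\tau^2/(1-\tau^2/\gamma)$, and $\E[(\lambda+\mu)^{-2}]=-\tau'(\mu)/(1-\tau)^2$. Thus $h=a(1-\tau)/(\tau(\lambda+\mu))$ has mean $a$ and second moment $a^2/(1-\tau^2/\gamma)=a^2+b^2$. It gives equality throughout.
\end{proof}

\begin{theorem}[Optimal SINR of $T$ passes]\label{thm:main}
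Let Assumptions~\ref{as:1}--\ref{as:3} hold, fix $T\ge1$, and let $2T-1\le Q=o(K)$. Then
\[
\lim_{K\to\infty}\V_{N,K}(T,Q)=\V_T:=\Psi_\gamma(\phi_T).
\]
\end{theorem}

The limit does not depend on $Q$, so only the number of alternations between $\bH\her$ and $\bH$ matters. The proof also shows that each pass can use an RZF or zero-forcing filter, with its own regularization.

\begin{proof}
\textbf{Part (i): the lower bound.} Fix a decomposition with $b_1>0$, and let $\phi=(\cE+\nu\E|X|^2)/b_1^2$. It suffices to reach $\Psi_\gamma(\phi)$ with $2T-1$ products.

\textbf{Step 1.} Construct the precoder. Let $\mu=\phi/\gamma$, and let $h_0$ be the positive multiple of $\sqrt\lambda/(\lambda+\mu)$ with $\E h_0^2=b_1^2$. For $t\ge1$, let $h_t$ be the minimizer in Lemma~\ref{lem:filter} for $(a_t,b_{t+1})$, and define $\delta_t\ge0$ by $\delta_t^2(1-1/\gamma)=b_{t+1}^2-\var h_t$. Let $\bPi$ be the projection onto $\ker\bH$, and let $\bo_t$ be private standard Gaussian vectors.

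We define the \emph{Gaussian version} of a vector relative to a subspace $\cB$ as follows. Take its component in $\cB^\perp$, rescale it to the length of an independent standard Gaussian vector of $\cB^\perp$, and add an independent standard Gaussian vector of $\cB$. If the component vanishes, use a fresh standard Gaussian vector.

Let $\tilde\bs$ be $\bU\her\bs$ padded with zeros to length $N$. Start from $\bc_1=\bV h_0(\bL)\tilde\bs$, which is a multiple of $\bH\her(\bH\bH\her+\mu\bI)^{-1}\bs$. For $t=1,\dots,T$, do the following.
\begin{enumerate}
\item Let $\bz_t$ be the Gaussian version of $\bc_t$ relative to $\operatorname{span}\{\bc_j,\be_j:j<t\}$.
\item Independently at each antenna, draw the entry of $\be_t$ from the conditional law of $E_t$ given $Z_1,E_1,\dots,Z_t$, evaluated at that antenna's entries of $\bz_1,\be_1,\dots,\bz_t$.
\item If $t<T$, compute $\bc_{t+1}=\big(h_t(\bH\her\bH)-a_t\bI\big)\be_t+\delta_t\bPi\bo_t$.
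\end{enumerate}
The output is $\bx=\sum_t(b_t\bz_t+a_t\be_t)$. When $\delta_t>0$, the matrix $h_t(\bH\her\bH)$ is a multiple of $\bPi$. So operation 3 always needs just one product with $\bH$ and one with $\bH\her$.

\textbf{Step 2.} Identify the joint law. The vectors $\bo_t'=\bV\her\bo_t$ are standard Gaussian and independent of $(\bU,\bD,\bV,\bs)$. We treat them as initial data and reveal $\bc_1,\bV\her\be_1,\bc_2,\dots$ in turn. Each $\bV\her\bc_t$ is known before $\bc_t$ is revealed. As in Lemma~\ref{lem:dice}, $\bz_t$ is therefore exactly standard Gaussian and independent of the past. The same holds for the Gaussian version $\bxi_t$ of $\bV\her\be_t$ relative to $\bV\her\operatorname{span}\{\bc_1,\be_1,\dots,\bc_t\}$. In particular, the rows of $[\bz_1,\be_1,\dots,\bz_T,\be_T]$ are i.i.d.\ copies of $(Z_1,E_1,\dots,Z_T,E_T)$, and $\bx\in\X^N$ almost surely.

We show by induction that
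\begin{equation}\label{eq:ind}
\bc_t\simeq b_t\bz_t,\qquad \bV\her\be_t\simeq\bxi_t .
\end{equation}
The first relation holds for $t=1$, since $\|\bc_1\|^2/N\to b_1^2$. Note that $\bc_j=0$ whenever $b_j=0$. Suppose that all relations up to $\bc_t\simeq b_t\bz_t$ hold. By the law of large numbers, the nonzero vectors among $\bc_1,\be_1,\dots,\bc_t,\be_t$ are asymptotically orthogonal and have norms of order $\sqrt N$, with $\|\be_t\|^2/N\to1$. Hence $\bV\her\be_t\simeq\bxi_t$, and
\[
\bV\her\bc_{t+1}\simeq(h_t(\bL)-a_t\bI)\bxi_t+\delta_t1_{\{0\}}(\bL)\bo_t' .
\]
The squared norm of this vector, divided by $N$, tends to $b_{t+1}^2$. The vector is asymptotically orthogonal to $\bxi_t$ because $\E h_t=a_t$. It is asymptotically orthogonal to $\bV\her\bc_1,\bV\her\be_1,\dots,\bV\her\bc_t$ by independence. Thus $\bc_{t+1}\simeq b_{t+1}\bz_{t+1}$, which proves \eqref{eq:ind}.

\textbf{Step 3.} Compute the SINR. Since $h_T=a_T$, \eqref{eq:ind} gives
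\[
\bL^{1/2}\bV\her\bx\simeq\bL^{1/2}\Big(h_0(\bL)\tilde\bs+\sum_{t=1}^Th_t(\bL)\bxi_t\Big).
\]
Therefore
\begin{equation}\label{eq:limits}
\bs\her\bH\bx/K\to\gamma\E[\sqrt\lambda\,h_0],\qquad \|\bH\bx\|^2/K\to\gamma\E[\lambda h_0^2]+\cE
\end{equation}
in probability. The convergence also holds in mean, because $\|\bH\|$ has bounded moments. The precoder treats all users alike, and $\sigma^2/\eta^2=\nu\E|X|^2$. So for every $k$,
\[
\frac{|\rho_k|^2}{\E|y_k|^2}\to\frac{(\gamma\E[\sqrt\lambda\,h_0])^2}{\gamma\E[(\lambda+\mu)h_0^2]}=\tau(\mu).
\]
By \eqref{eq:Psi}, $\mathrm{SINR}_k\to\Psi_\gamma(\phi)$.

\medskip
\textbf{Part (ii): the upper bound.} Take any sequence of $T$-pass precoders with $o(K)$ products. Now put $\mu=\phi_T/\gamma$ and $\tau=\tau(\mu)$. We may assume that all $\rho_k\neq0$. Let $\bs'=(\rho_ks_k)_k$ and $\hat\bs=\bs'/\|\bs'\|$. We claim that, for every $\epsilon>0$, with probability tending to one,
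\begin{equation}\label{eq:claim}
\frac{|\hat\bs\her\bH\bx|^2}{K}\le\tau\Big(\frac{\|\bH\bx\|^2}{K}+\nu\frac{\|\bx\|^2}{N}\Big)+\epsilon,
\qquad \frac{\|\bH\bx\|^2}{K}\ge\cE_{\min}-\epsilon .
\end{equation}
This implies the theorem. Indeed, uniform integrability and $\cE_{\min}>0$ then give $\eta^2\E|\hat\bs\her\bH\bx|^2\le(\tau+o(1))\E\|\by\|^2$. Also $\sum_k|\rho_k|^2=\E\|\bs'\|^2=\eta\E[(\bs')\her\bH\bx]$. By Cauchy--Schwarz,
\[
\sum_k|\rho_k|^2\le\eta^2\E|\hat\bs\her\bH\bx|^2\le(\tau+o(1))\sum_k\E|y_k|^2 .
\]
So some user has $\mathrm{SINR}_k\le\Psi_\gamma(\phi_T)+o(1)$. We prove \eqref{eq:claim} in three steps.

\textbf{Step 1.} Pass to scalar limits. The vector $\bU\her\hat\bs$ is uniform on the sphere and independent of $\bL$. Using auxiliary randomness, write it as the normalized first $K$ entries of a standard Gaussian $\bxi_0\in\C^N$ independent of $\bL$. Apply Lemma~\ref{lem:dice} with $\bxi_0$ included in $\cH_0$. For $\alpha\in\C^m$ whose restriction to each batch is a unit vector, put
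\[
\bz_t=\sum_{j\in I_t}\alpha_j\bg_j,\quad \be_t=\sqrt N\sum_{j\in J_t}\alpha_j\bp_j,\quad
\bu_t=\sqrt N\sum_{j\in I_t}\alpha_j\br_j,\quad \bxi_t=\sum_{j\in J_t}\alpha_j\bg_j .
\]
Consider the two arrays
\begin{equation}\label{eq:arrays}
[\bz_1,\be_1,\dots,\bz_T,\be_T],\qquad[\operatorname{diag}\bL,\bxi_0,\bu_1,\bxi_1,\dots,\bu_T,\bxi_T].
\end{equation}
For deterministic $\alpha$, each column $\bz_t$ or $\bxi_t$ is standard Gaussian and independent of the columns to its left.

Fix such a column, and a bounded Lipschitz function $\varphi$ of the entries of a row up to that column. Compare the average of $\varphi$ over the $N$ rows with the same average after the last argument is integrated against $\CN(0,1)$. By Hoeffding's inequality, the difference exceeds a fixed $\epsilon'>0$ with probability exponentially small in $N$. By (G1), the singular values of $[\bg_1,\dots,\bg_m]/\sqrt N$ tend to $1$. On the event that they are at most $2$, the difference is Lipschitz in $\alpha$ with a constant independent of $N$. A net of fixed mesh has $e^{O(m)}=e^{o(N)}$ points. Hence the difference tends to $0$ in probability, uniformly in $\alpha$.

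We may therefore use the random $\alpha$ with $\theta=b_t\alpha$ on $I_t$ and $\theta=a_t\alpha$ on $J_t$, where $b_t=\|\theta_{I_t}\|$ and $a_t=\|\theta_{J_t}\|$. By Lemma~\ref{lem:dice}(iv),
\[
\bx\simeq\sum_{t=1}^T(b_t\bz_t+a_t\be_t),\qquad \bw:=\bV\her\bx\simeq\sum_{t=1}^T(b_t\bu_t+a_t\bxi_t).
\]
Moreover, each of the families $(\bz_t,\be_t)_{t\ge1}$ and $(\bu_t,\bxi_t)_{t\ge1}$, divided by $\sqrt N$, is asymptotically orthonormal.

Every subsequence has a further subsequence along which all these convergences hold almost surely, for a countable determining family of functions $\varphi$. Fix a sample point. The coefficients are bounded and the empirical row laws of \eqref{eq:arrays} are tight. It therefore suffices to verify \eqref{eq:claim} along subsequences on which they converge. Keep the names $a_t,b_t$ for the limits, and let the limiting rows be
\[
(Z_1,E_1,\dots,Z_T,E_T),\qquad(\lambda,\Xi_0,U_1,\Xi_1,\dots,U_T,\Xi_T).
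\]
Each $Z_t$ or $\Xi_t$ is $\CN(0,1)$ and independent of the variables to its left. The empirical second moments of these Gaussian columns converge to $1$, so their squared entries are uniformly integrable. Hence mixed second moments with one Gaussian factor pass to the limit. For the other squared norms we use Fatou's lemma.

\textbf{Step 2.} Extract a decomposition. The variable $X=\sum_t(b_tZ_t+a_tE_t)$ lies in $\X$. It satisfies $\E[XZ_t^\dagger]=b_t$ and $\E|X|^2=\lim\|\bx\|^2/N=\sum_t(a_t^2+b_t^2)$. Let $\F_t=\sigma(Z_j,E_j:j\le t)$ and $Y=X-\sum_tb_tZ_t$. Then
\begin{equation}\label{eq:acond}
\E|Y|^2=\sum_ta_t^2,\qquad \E\big|Y-\E[Y|\F_t]\big|^2\le\sum_{j>t}a_j^2\quad(1\le t\le T).
\end{equation}
The inequality holds because its left side is at most $\E|\sum_{j>t}a_jE_j|^2$.

Next let $W=\sum_{t\ge1}(b_tU_t+a_t\Xi_t)$ and $h_t(\lambda)=\E[W\Xi_t^\dagger\mid\lambda]$ for $0\le t\le T$. Then $\E h_t=a_t$ for $t\ge1$. Put $a_0=0$. For $j\ge t\ge0$, independence gives
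\[
h_j-a_j=\E\Big[\Xi_j^\dagger\sum_{i>t}b_iU_i\Bigm|\lambda\Big].
\]
Given $\lambda$, the $\Xi_j$ are orthonormal. Bessel's inequality and Fatou's lemma yield
\[
\sum_{j=t}^T\E|h_j-a_j|^2\le\sum_{i>t}b_i^2\qquad(0\le t\le T).
\]
Define $\hat b_{j+1}^2=\var h_j$ for $1\le j\le T$, and $\hat b_1^2=\sum_ib_i^2-\sum_{i\ge2}\hat b_i^2$. Then $\hat b_{T+1}=0$, $\hat b_1^2\ge\E|h_0|^2$, and
\begin{equation}\label{eq:bcond}
\sum_t\hat b_t^2=\sum_tb_t^2,\qquad\sum_{j>t}\hat b_j^2\le\sum_{j>t}b_j^2\quad(1\le t\le T).
\end{equation}
By Lemma~\ref{lem:resched}, conditions \eqref{eq:acond} and \eqref{eq:bcond} imply that $X$ has a $T$-step decomposition with coefficients $(a_t,\hat b_t)$. Its residual distortion $\cE=\sum_t\ell(a_t,\hat b_{t+1})$ thus satisfies
\begin{equation}\label{eq:usephi}
\cE\ge\cE_{\min},\qquad \cE+\nu\E|X|^2\ge\phi_T\E|h_0|^2 .
\end{equation}

\textbf{Step 3.} Compare signal and total power. Fatou's lemma, Bessel's inequality and Lemma~\ref{lem:filter} give
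\[
\liminf\frac{\|\bH\bx\|^2}{K}\ge\gamma\E[\lambda|W|^2]\ge\gamma\sum_{t=0}^T\E[\lambda|h_t|^2]\ge\gamma\E[\lambda|h_0|^2]+\cE .
\]
On the other hand, $\hat\bs\her\bH\bx/\sqrt K=(1+o(1))\,\bxi_0\her\bL^{1/2}\bw/K\to\gamma\E[\sqrt\lambda\,h_0]$. By Cauchy--Schwarz,
\[
\big|\gamma\E[\sqrt\lambda\,h_0]\big|^2\le\tau\gamma\E[(\lambda+\mu)|h_0|^2]=\tau\big(\gamma\E[\lambda|h_0|^2]+\phi_T\E|h_0|^2\big).
\]
Together with \eqref{eq:usephi}, these bounds prove \eqref{eq:claim}.
\end{proof}

\begin{remark}
The precoder of Part (i) depends on $\bU$ only through $\bU\her\bs$. Hence the component of $\bH\bx$ orthogonal to $\bs$ is conditionally uniform on a sphere of $\bs^\perp$. By \eqref{eq:limits}, $(y_k,s_k)$ converges in law to the scalar Gaussian model of \cite{WMLS,ZX}, with $\overline T_s=\E[d\,h_0(d^2)]$ and $\overline T_g^2=\var[d\,h_0(d^2)]+\cE$. The usual formulas for the symbol error probability therefore apply to it.
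\end{remark}

\begin{remark}
The gain is already large for moderate $\gamma$. Let $q$ be the one-bit quantizer onto $\{(\pm1\pm i)/\sqrt2\}$, and take $X=q(\sqrt r\,Z_1+\sqrt{1-r}\,Z_2)$. Split $X$ into $\E[X|Z_1]$ and the remainder. Then $b_1^2=2r/\pi$ and $b_2^2=2(1-r)/\pi$, and the arcsine law gives $a_1^2+b_1^2=(2/\pi)\arcsin r$. Hence
\[
\phi_2\le\frac1r\Big[\Big(\sqrt{\arcsin r+1-2r}-\sqrt{\gamma(1-r)}\Big)_+^2+\arccos r-1+r+\frac{\pi\nu}{2}\Big].
\]
For $\gamma=8$ and $\nu=0$, the choice $r=0.975$ gives $\V_2>29.4$, whereas $\V_1=\Psi_8(\pi/2-1)<12.4$. The second pass gains more than $3.7$ dB over the optimal precoder of \cite{WMLS}.
\end{remark}

\section{Quantifying the limit of $T$ passes in finite dimensions}

Theorem~\ref{thm:main} fixes $T$ and $\gamma$ before $K$ grows. The next bound needs no limit. From now on, put
\[
\Gamma=\gamma\ln\gamma,\qquad\omega_t=1-2^{1-t}.
\]

\begin{theorem}\label{thm:finite}
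Let Assumptions~\ref{as:1} and \ref{as:2} hold. There are constants $c,C$, depending only on $\X$, such that whenever $\gamma=N/K\ge C$ and $2T-1\le Q\le cK$,
\[
\V_{N,K}(T,Q)\le C\gamma\,\Gamma^{\omega_T}.
\]
\end{theorem}

The restriction on $Q$ has the right order. With $K$ products the first batch reads all of $\bH$, after which any number of passes can be simulated.

\begin{proof}
Use Lemma~\ref{lem:dice}, and note that $T\le m\le2cK$. Let $b_t=\|\theta_{I_t}\|$ and $a_t=\|\theta_{J_t}\|$, and define $A_t,B_t,v_t$ by \eqref{eq:tails}. As before, we may assume that $\bs'=(\rho_ks_k)_k\ne0$. Put $\cD=\dist(\bH\bx,\C\bs')^2/K$.

\textbf{Step 1.} Bound $B_t$ in terms of $A_t$. Condition on the history before batch $I_t$, and let $\cB$ be the span of the $\bp_j$ revealed so far. For a fixed $\bx'\in\X^N\setminus\cB$, put
\[
v'=\dist(\bx',\cB)^2/N,\qquad B'=\frac1N\sum_{j\in I_t\cup\dots\cup I_T}|\bp_j\her\bx'|^2 .
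\]
By Lemma~\ref{lem:dice}(ii), the $j$th summand equals $\beta_j\dist(\bx',\operatorname{span}\{\bp_i:i<j\})^2$, with independent $\beta_j\sim\mathrm{Beta}(1,N-j)$. This squared distance is at most $Nv'$ minus the earlier summands. Hence $1-B'/v'\ge\prod_j(1-\beta_j)$. The variables $-(N-j)\ln(1-\beta_j)$ are standard exponentials, and $N-j\ge N/2$. A Chernoff bound gives
\[
\P\big(-\ln(1-B'/v')>4(m+u)/N\big)\le e^{-u}.
\]
List $\X^N$ by increasing distance from $\cB$, and take $u=2\ln i+m+5$ for the $i$th point. With probability at least $0.99$, none of these events occurs for any point or any $t$. If $v_t>0$ and the output $\bx$ has rank $i$, we obtain
\[
B_t/v_t\le\ln(v_t/A_t)\le C(m+\ln i)/N .
\]
Since $\ln i\le N\ln L$, this gives $v_t\le CA_t$. In particular, $A_1$ is bounded below by a positive constant. Lemma~\ref{lem:count} gives the better bound $\ln i\le Cm+CNv_t\ln(C/v_t)$. Using $\ln(C/A_t)\le\ln(C\gamma^2)+1/(\gamma^2A_t)$, we conclude that
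\begin{equation}\label{eq:fin1}
\gamma B_t\le C\Big(\frac mK+\frac1\gamma\Big)A_t+C\Gamma A_t^2 .
\end{equation}
This inequality is trivial when $v_t=0$.

\textbf{Step 2.} Bound $A_t$ in terms of $B_{t+1}$. Let $\bD_0$ be the square diagonal block of $\bD$. By (G1), its diagonal entries are at least $1/2$ with probability at least $0.99$. Let $\bPi_t$ project onto the vectors of $\C^K\times\{0\}$ that are orthogonal to $(\bD_0^{-1}\bU\her\bs',0)$ and to all $\br_j$ preceding batch $J_t$. Its rank is at least $K-m$, and on the event just described $\|\bPi_t\bV\her\bx\|\le2\sqrt{K\cD}$.

The vectors $\bg_j$ with $j\in J_t\cup\dots\cup J_T$ are independent of $\bPi_t$. Apply (G1) and Lemma~\ref{lem:dice}(iv) with $u=m+C$. With probability at least $0.98$, for all $t$, the matrix $[\sqrt N\bPi_t\br_j]_{j\in J_t\cup\dots\cup J_T}$ has least singular value at least
\[
\sqrt{K-m}-C\sqrt m\ge\sqrt K/2 .
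\]
The only other terms of $\bV\her\bx=\sqrt N\sum_j\theta_j\br_j$ that survive $\bPi_t$ have indices in $I_{t+1}\cup\dots\cup I_T$. Their sum has norm $\sqrt{NB_{t+1}}$. Thus $2\sqrt{K\cD}\ge\frac12\sqrt{KA_t}-\sqrt{NB_{t+1}}$, and so
\begin{equation}\label{eq:fin2}
A_t\le32\cD+8\gamma B_{t+1}.
\end{equation}

\textbf{Step 3.} Iterate. Insert \eqref{eq:fin1}, for $t+1$, into \eqref{eq:fin2}. For small $c$ and large $\gamma$, the linear term is at most $A_{t+1}/2\le A_t/2$. Hence there is a constant $M$ such that
\[
A_t\le M\max\{\cD,\Gamma A_{t+1}^2\},\qquad MA_1\ge1 .
\]
Put $\alpha_t=M\Gamma A_t$ and $\epsilon=M^2\Gamma\cD$. Then $\alpha_t\le\max\{\epsilon,\alpha_{t+1}^2\}$ and $\alpha_{T+1}=0$. It follows that $1<\Gamma\le\alpha_1\le\max\{\epsilon,\epsilon^{2^{T-1}}\}$. So $\cD\ge M^{-2}\Gamma^{-\omega_T}$ with probability at least $1/2$. Finally,
\[
\sum_k\big(\E|y_k|^2-|\rho_k|^2\big)=\E\|\by-\bs'\|^2\ge\eta^2K\,\E\cD,\qquad
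\sum_k|\rho_k|^2\le\eta^2\E\|\bH\bx\|^2\le C\eta^2N .
\]
The smallest SINR is at most the second sum divided by the first, which proves the theorem.
\end{proof}

\section{Quantification of the gain per pass for large arrays}

We now solve the variational problem to leading order in $\gamma$. Define
\[
\kappa_T=\sup\frac{b^2}{(a^2)^{2^{1-T}}},\qquad
C_T=\kappa_T\,\Delta^{-2\omega_T}\prod_{t=2}^T\omega_t^{\,2^{t-1-T}},
\]
where the supremum is over one-step decompositions $X=bZ+aE$. It is finite by Lemma~\ref{lem:entropy}.

\begin{theorem}\label{thm:large}
Let $\nu=0$.
\begin{itemize}
\item[(i)] For fixed $T$, $\V_T=(C_T+o(1))\,\gamma\,(\gamma\ln\gamma)^{1-2^{1-T}}$ as $\gamma\to\infty$.
\item[(ii)] For all $T\ge1$ and $\gamma\ge C$, $\ c\gamma\Gamma^{\omega_T}\le\V_T\le C\gamma\Gamma^{\omega_T}$.
\end{itemize}
\end{theorem}

Measured in decibels, each further pass gains asymptotically half as much as the one before. By (ii), $\log_2\ln\gamma+O(1)$ passes are necessary and sufficient to come within a constant factor of $\sup_T\V_T$. For one-bit DACs, $\Delta^2=2$, $a^2+b^2=1$ and $\max b^2=2/\pi$. Hence
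\[
C_1=\frac{2}{\pi-2},\qquad C_T=\sqrt{\frac{(1-2^{1-T})\,C_{T-1}}{\pi}} .
\]

\begin{proof}
By \eqref{eq:Psi}, $(\gamma-1)/\phi_T\le\V_T\le\gamma/\phi_T$, so it suffices to estimate $\phi_T$. Since $\phi_1=1/C_1$, we take $T\ge2$. We shall use $2\omega_t-1=\omega_{t-1}$, and the implication
\begin{equation}\label{eq:rec}
k_{t-1}=\omega_tk_t^2/\Delta^2\ \ (2\le t\le T)\quad\Longrightarrow\quad\kappa_Tk_1^{2^{1-T}}=C_Tk_T ,
\end{equation}
valid for nonnegative numbers $k_t$.

\textbf{Step 1.} Construct a decomposition. Let $x_0\pm\delta$ be two points of $\X$ at distance $2|\delta|=\Delta$. Take a one-step decomposition $X_1=bZ_1+aE$ with $b>0$ and $\beta:=\P(X_1\in\{x_0\pm\delta\})>0$. This restriction does not change $\kappa_T$, since we may replace $X_1$ by $x_0+\delta$ on an independent event of small probability. Put $\varepsilon_1=\pm1$ if $X_1=x_0\pm\delta$, and $\varepsilon_1=0$ otherwise.

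For $t\ge2$, take a fresh $Z_t\sim\CN(0,1)$ and a threshold $\zeta_t$, and let $p_t=\P(\operatorname{Re}Z_t>\zeta_t)$. Put $\varepsilon_t=-\varepsilon_{t-1}$ if $\operatorname{Re}(-\varepsilon_{t-1}\delta Z_t^\dagger)>|\delta|\zeta_t$, and $\varepsilon_t=\varepsilon_{t-1}$ otherwise. Thus an antenna switches between the two points only when the correction strongly favors the switch. Let $X=X_1+(\varepsilon_T-\varepsilon_1)\delta\in\X$ and $\F_t=\sigma(X_1,Z_1,\dots,Z_t)$.

With $\chi_t=\prod_{j>t}(1-2p_j)$, we have $X=\sum_tM_t$, where
\[
M_1=\E[X|\F_1]=X_1-(1-\chi_1)\varepsilon_1\delta,\qquad
M_t=\chi_t\big(\varepsilon_t-(1-2p_t)\varepsilon_{t-1}\big)\delta\quad(t\ge2).
\]
For $t\ge2$, both $M_t$ and $Z_t$ are martingale differences. Splitting each $M_t$ orthogonally as $b_tZ_t+a_tE_t$, after a rotation of $Z_1$, therefore gives a $T$-step decomposition. For $t\ge2$ and small $p_j$,
\begin{equation}\label{eq:flip}
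a_t^2\le\E|M_t|^2\le\beta\Delta^2p_t,\qquad
b_t=\chi_t\beta\Delta\,\E[\operatorname{Re}Z_t;\operatorname{Re}Z_t>\zeta_t]\ge\chi_t\beta\Delta\,p_t\zeta_t .
\end{equation}

Fix $\epsilon>0$. Put $k_1=a^2$ and $k_t=(1+\epsilon)\Delta\sqrt{k_{t-1}/\omega_t}$. This sequence is bounded above and away from zero. Choose $p_t=k_t\Gamma^{-\omega_t}/(\beta\Delta^2)$, and suppose that $T\le T_0:=\lceil\log_2\ln\Gamma\rceil+1$. As $\gamma\to\infty$, we have $\sum_tp_t=O(T_0\Gamma^{-1/2})\to0$. Hence, uniformly in $t$ and $T$,
\[
\chi_t\to1,\qquad a_1\to a,\qquad b_1\to b,\qquad \zeta_t^2\sim\ln(1/p_t)\sim\omega_t\ln\gamma .
\]
For large $\gamma$, \eqref{eq:flip} then gives
\[
(\gamma-1)b_t^2\ge(1-o(1))(1+\epsilon)^2k_{t-1}\Gamma^{-\omega_{t-1}}\ge a_{t-1}^2\qquad(2\le t\le T).
\]
All terms of $\cE$ but the last vanish, so $\phi_T\le(1+o(1))k_T\Gamma^{-\omega_T}/b^2$.

For fixed $T$, let $\epsilon\to0$ and optimize over $X_1$. By \eqref{eq:rec}, $\limsup\Gamma^{\omega_T}\phi_T\le1/C_T$. A single choice of $\epsilon$ and $X_1$ gives the lower bound in (ii) for $T\le T_0$. For $T>T_0$, use $\phi_T\le\phi_{T_0}$ and $\Gamma^{\omega_{T_0}}\ge\Gamma/e$. The upper bound in (ii) follows from Theorems~\ref{thm:main} and \ref{thm:finite}.

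\textbf{Step 2.} Show that the constant is optimal. Along any sequence $\gamma\to\infty$, take decompositions with $\cE/b_1^2\sim\phi_T$. By Step 1, $\Gamma^{\omega_T}\cE$ is bounded. Pass to a subsequence on which it converges, call the limit $k_T$, and define $k_{T-1},\dots,k_1$ by the recursion in \eqref{eq:rec}. We claim that
\[
\limsup\Gamma^{\omega_t}A_t\le k_t\qquad(1\le t\le T).
\]
For $t=T$ this follows from $A_T\le\cE$. Suppose that it holds for some $t\ge2$. The first two inequalities of Lemma~\ref{lem:entropy} give $v_t\to0$ and $B_t=o(v_t)$. So $\limsup\Gamma^{\omega_t}v_t\le k_t$, and the second inequality yields
\[
\limsup\Gamma^{\omega_{t-1}}\gamma B_t\le\omega_tk_t^2/\Delta^2=k_{t-1}.
\]
Since $\Gamma^{\omega_{t-1}}\cE\to0$, the third inequality proves the claim for $t-1$.

Now $k_1>0$, because $A_1\ge\E|X|^2/L$, and hence $k_T>0$. Moreover $B_2\to0$. The pair $(X,Z_1)$ forms a one-step decomposition with $b=b_1$ and $a^2=A_1+B_2$. By \eqref{eq:rec},
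\[
\limsup b_1^2\le\kappa_Tk_1^{2^{1-T}}=C_Tk_T .
\]
Thus $\liminf\Gamma^{\omega_T}\cE/b_1^2\ge1/C_T$, which completes the proof of (i).
\end{proof}

\begin{remark}
Fix $\nu>0$ and consider one-bit DACs. Every decomposition has $b_1^2\le2/\pi$, so $\phi_T\ge\pi\nu/2$. Step 1 shows that $\phi_2\to\pi\nu/2$ as $\gamma\to\infty$. Hence $\V_T\sim2\gamma/(\pi\nu)$ for every $T\ge2$, while $\V_1\sim2\gamma/(\pi-2+\pi\nu)$. At a fixed noise level, the second pass already collects the whole leading-order gain.
\end{remark}

\section{Concluding remarks}

The optimal linear-quantized precoder is the first member of a hierarchy. Every member has the SINR of RZF, with the single parameter $\phi$ replaced by $\phi_T$. For large arrays without noise, the hierarchy is governed by one fact: a correction of small amplitude $b$ creates distortion of power of order $b/\sqrt{\ln(1/b)}$.

The results have limitations. At finite $\gamma$, $\phi_T$ is a variational quantity for which we have no closed form, and Theorem~\ref{thm:main} comes without a rate in $K$. When $T$ grows with $\gamma$, we have determined the order but not the constant. The converse bounds do not cover precoders that read all columns of $\bH$ one by one. Correlated fading and imperfect channel knowledge, under which the base station knows the received distortion only in part, remain to be studied.

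\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

For the first two inequalities we may assume $B_t>0$. The variable $Z=B_t^{-1/2}\sum_{j\ge t}b_jZ_j$ is $\CN(0,1)$ and independent of $\F_{t-1}$. The variable $X'=\sum_{j\ge t}(b_jZ_j+a_jE_j)$ is determined by $X$ and $\F_{t-1}$, and
\[
\E\big|Z-\sqrt{B_t}\,X'/v_t\big|^2=A_t/v_t .
\]
The Gaussian rate-distortion bound states that $I(Z;\hat Z)\ge-\ln\E|Z-\hat Z|^2$ for every $\hat Z$. Writing $\mathsf h$ for Shannon entropy, we obtain
\[
B_t/v_t\le\ln(v_t/A_t)\le I(Z;X\mid\F_{t-1})\le\mathsf h(X\mid\F_{t-1})\le\ln L .
\]
This proves the first inequality.

For the second, let $(p_1,\dots,p_L)$ be the conditional law of $X$ given $\F_{t-1}$. Put $p=1-\max_ip_i$ and $g=\frac12(1-\sum_ip_i^2)$. From
\[
(1-p)^2\le\sum_ip_i^2\le\min\{1-p,\ (1-p)^2+p^2\}
\]
we get $g\le p\le2g$ and $p\le g+4g^2$. By Fano's inequality, the entropy of this law is at most
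\[
p\ln(eL/p)\le(g+4g^2)\ln(eL/g)\le g\ln(C/g),
\]
since $4g\ln(eL/g)$ is bounded. The conditional variance of $X$ is at least $\Delta^2g$, so $\E g\le v_t/\Delta^2$. For large $C$, the function $g\ln(C/g)$ is concave and increasing on the relevant range. Hence $\mathsf h(X\mid\F_{t-1})\le\Delta^{-2}v_t\ln(C/v_t)$, which gives the second inequality.

The third follows from $a_j\le\sqrt{\ell(a_j,b_{j+1})}+\sqrt\gamma\,b_{j+1}$ and Minkowski's inequality. Combined with the first, it gives $\sqrt{A_t}\le\sqrt\cE+\sqrt{\gamma LA_{t+1}}$. So $A_1$ is at most $\cE$ times a factor depending only on $\gamma,L,T$. Since $A_1\ge\min_{x\in\X}|x|^2/L$ and $b_1$ is bounded, the last assertion follows. \qed

\subsection{Rescheduling a decomposition}

A general precoder may postpone measuring its distortion, or spend a late correction on an early error. The next lemma shows that such behavior is already covered by Definition~\ref{def:dec}.

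\begin{lemma}\label{lem:resched}
Let $(\F_t)$ and $(Z_t)$ be as in Definition~\ref{def:dec}. Let $X\in\X$ be $\F_T$-measurable with $b_t=\E[XZ_t^\dagger]\ge0$, and put $Y=X-\sum_tb_tZ_t$. If $a_t,\hat b_t\ge0$ satisfy \eqref{eq:acond} and \eqref{eq:bcond}, then, on an extended probability space, $X$ has a $T$-step decomposition with coefficients $(a_t,\hat b_t)$.
\end{lemma}

\begin{proof}
Adjoin an independent uniform variable to $\F_1,\dots,\F_T$. We choose orthonormal variables $E_1,\dots,E_T$ with $\E[YE_t^\dagger]=a_t$ by induction. Let $\mathcal L_t$ be the space of variables in $L^2(\F_t)$ that are orthogonal to $E_1,\dots,E_{t-1}$ and to all $Z_j$. It is infinite-dimensional. The projection of $Y$ onto it is $\E[Y|\F_t]-\sum_{j<t}a_jE_j$, whose norm is at least $a_t$ by \eqref{eq:acond}. So $\mathcal L_t$ contains a unit vector $E_t$ with $\E[YE_t^\dagger]=a_t$. Equality in Bessel's inequality gives $Y=\sum_ta_tE_t$.

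Put $u_t=\sum_{j\le t}b_j^2$ and $\hat u_t=\sum_{j\le t}\hat b_j^2$. By \eqref{eq:bcond}, $\hat u_t\ge u_t$ and $\hat u_T=u_T$. Join the values $S(u_t)=\sum_{j\le t}b_jZ_j$ by Brownian bridges independent of $\F_T$. This gives a complex Brownian motion $S$ on $[0,u_T]$. Its increments after $u_t$ are independent of $\F_t\vee\sigma(S(u):u\le u_t)$. Hence its increments after $\hat u_t$ are independent of
\[
\hat\F_t=\F_t\vee\sigma(S(u):u\le\hat u_t).
\]
Let $\hat Z_t=(S(\hat u_t)-S(\hat u_{t-1}))/\hat b_t$. If $\hat b_t=0$, take instead a fresh $\CN(0,1)$ variable and adjoin it to the filtration from time $t$ on. Each $\hat Z_t$ is a linear combination of the $Z_j$ plus a centered variable independent of $\F_T$. It is therefore orthogonal to every $E_j$. Finally, $X=S(u_T)+Y=\sum_t(\hat b_t\hat Z_t+a_tE_t)$.
\end{proof}

\subsection{Counting transmit vectors near a subspace}

We use the following theorem of Guruswami and Sinop \cite{GS}. Let $r\ge k$, and consider a real matrix with at least $r$ columns. It has $r$ columns such that projection onto their span leaves a squared Frobenius error of at most $(r+1)/(r+1-k)$ times that of the best rank-$k$ approximation.

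\begin{lemma}\label{lem:count}
Let $\cB\subset\C^N$ be a subspace of dimension at most $m$, where $1\le m\le N/2$, and let $0<v\le\max_{x\in\X}|x|^2$. Then
\[
\ln\#\{\bx'\in\X^N:\dist(\bx',\cB)^2\le Nv\}\le4m\ln L+CNv\ln(C/v).
\]
\end{lemma}

\begin{proof}
We may assume that the set is nonempty. Write its elements as the rows of a real matrix with $2N$ columns, and apply the theorem with $k=2m$ and $r=4m$. For $\bx'$ uniform on the set, this gives a linear function $\hat\bx$ of $4m$ real coordinates of $\bx'$ with $\E\|\bx'-\hat\bx\|^2\le2Nv$. Round each entry of $\hat\bx$ to the nearest point of $\X$. The error probability, averaged over the entries, is some $p\le8v/\Delta^2$. By Fano's inequality and concavity, the entropy of $\bx'$ is at most $4m\ln L+Np\ln(eL/p)$, which gives the bound.
\end{proof}

\end{document}
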